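\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Law}{Law}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dp}{\mathcal{D}_{\mathrm{path}}}
\newcommand{\Di}{\mathcal{D}_{\mathrm{init}}}
\newcommand{\Dt}{\mathcal{D}_{\mathrm{term}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Zero-Shot Diffusion on Affine Constraints:\\
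Exact Pathwise Error and Sharp Entropy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bias of projection-based diffusion samplers for noiseless linear inverse problems. Aghapour, Bayraktar, and Cohen bounded the pathwise Kullback--Leibler (KL) error of such a sampler by a conditional mutual information. We replace this bound by an identity for every prior with a finite second moment. Up to an early-stopping term, the mutual information is the sum of two errors: that of the given problem and that of the problem with observed and unobserved directions exchanged.

For Gaussian mixtures with latent entropy $H$ and component variance $\varepsilon^2$, we determine the optimal coefficient of $H$ in the pathwise error. We then bound the KL error of the output by $Ht^*/(t^*+2\varepsilon^2)$, where $t^*$ is the starting noise level. This bound needs no regularity of the tangent conditionals, lies strictly below the worst-case error on path space, and is optimal within a factor of two. When the starting state nearly determines the latent code, we find the optimal constant exactly. For separated codebooks we obtain the sharp separation threshold.
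\end{abstract}

\section{Introduction}

A pretrained diffusion model can serve as a prior for many inverse problems without further training. In the noiseless linear case, one observes $y=AZ$ for a signal $Z\in\R^d$ and wants a draw from
\[
\Law(Z\mid AZ=y).
\]
The observation fixes the \emph{normal} component $Z^\perp$, which lies in the row space of $A$. The \emph{tangent} component $Z^\parallel\in\ker A$ has to be generated. Projection-based samplers drive the normal component to its observed value and move the tangent component with the unconditional score. They are inexpensive but biased.

\citet{abc2026} analyzed a sampler of this kind that starts at a noise level $t^*$, after a Langevin phase in the tangent directions. Their main theorem bounds the KL error accumulated during denoising by $I(Z^\parallel;Z^\perp\mid X_{t^*})$, where $X_t$ is the noised signal. For Gaussian mixtures they also bound the error of the output, using a constant $L_{t^*}$ that controls how fast the tangent conditionals vary. These bounds can be far from the truth. The mutual information is infinite for a Gaussian prior on an oblique line, and $L_{t^*}$ can be arbitrarily large for a mixture of two Gaussians.

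This paper determines how large the errors are. The first step is to give the two components separate noise levels. Their mutual information then spreads out as a nonnegative measure on the quadrant of noise levels. The earlier bound is the mass of a square, and the pathwise error is the mass on one side of its diagonal.

The second step concerns the output. Comparing the ideal and the actual path measures overcharges the sampler, because the noisy normal path is discarded at the end. We may therefore replace this path by any other path with the same endpoint. A suitable replacement comes from a Gaussian channel with feedback. It yields bounds on the output that are false on path space, and a three-point mixture shows that the resulting coefficient of the entropy is optimal.

\subsection{Related Work}

Imposing the observation during reverse diffusion goes back at least to \citet{song2021} and underlies the restoration methods of \citet{kawar2022} and \citet{wang2023}. \citet{trippe2023} observed that this replacement leaves an error even with exact scores, and removed it asymptotically by particle filtering. \citet{jiao2026} prove asymptotic consistency for a modified sampler whose stochasticity in the unobserved directions tends to infinity. In general, posterior sampling is intractable under cryptographic assumptions \citep{gupta2024}, so the bias of simple samplers remains of interest. \citet{liang2025} bound such a bias by the accumulated score mismatch. The closest work is \citet{abc2026}. We use their sampler and error criteria, and we know of no later improvement of their bounds.

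Our main tool is the relation between mutual information and minimum mean-square error (MMSE) of \citet{guo2005}. The reduction of the pathwise error to an MMSE gap is due to \citet{abc2026}. Related gaps along a single noise level are studied by \citet{meng2026} and \citet{pan2026}. The fact that derivatives of the MMSE are squared posterior covariances is known \citep{payaro2009}. Our splitting of the mutual information is an analogue of the conservation law for directed information \citep{massey2005,weissman2013}.

The terminal analysis uses F\"ollmer's entropy inequality \citep{lehec2013} and the innovations representation familiar from feedback channels \citep{kadota1971}. Inputs with a rare large atom are classical in communication at low signal-to-noise ratio \citep{verdu1990}. The separation bound combines the method of \citet{gallager1968} with a comparison theorem of \citet{aishwarya2025}.

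\subsection{Contributions}

First, Theorem~\ref{thm:exact} gives the pathwise and initialization errors exactly, under the hypothesis of the earlier main theorem. It identifies all of the slack in that theorem.

Second, Theorem~\ref{thm:path} gives the optimal entropy bounds for these errors under a latent Gaussian-mixture model.

Third, Theorem~\ref{thm:terminal} bounds the error of the output without $L_{t^*}$, with a constant smaller than the optimal one on path space. The constant is exact when $X_{t^*}$ nearly determines the latent normal code. Without that condition, a gap of a factor at most two remains between our upper and lower bounds.

Finally, Theorem~\ref{thm:sep} removes $L_{t^*}$ from the bound for separated codebooks. It halves the squared separation required, and shows that the new threshold is optimal.

\subsection{Organization}

Section~\ref{sec:method} defines the sampler and recalls the earlier guarantees. Section~\ref{sec:results} states the results. The appendices contain the proofs.

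\section{Methodology}\label{sec:method}

Let $A\in\R^{m\times d}$ have full row rank. Let $P_\perp$ and $P_\parallel$ be the orthogonal projections onto its row space and its kernel, and write $x^\perp=P_\perp x$ and $x^\parallel=P_\parallel x$. Observing $AZ$ is equivalent to observing $B:=Z^\perp$. The forward process is $X_t=Z+W_t$, with $W$ a standard Brownian motion independent of $Z$. Its density and score are $p_t$ and $s_t$. Given $B=b$, they are $p_t^{*,b}$ and $s_t^{*,b}$. Logarithms are natural.

Fix $0<t_0<t^*<T$, and let $\tau=T-t$ run over $[T-t^*,T-t_0]$. Given $B=b$, the time reversal of $X$ starts from $p_{t^*}^{*,b}$ and solves
\begin{equation}\label{eq:ideal}
\dd Y_\tau=\Big(P_\parallel s_t^{*,b}(Y_\tau)+\frac{b-Y_\tau^\perp}{t}\Big)\dd\tau+\dd\bar W_\tau .
\end{equation}
The sampler of \citet{abc2026} solves
\begin{equation}\label{eq:surrogate}
\dd \hat Y_\tau=\Big(P_\parallel s_t(\hat Y_\tau)+\frac{b-\hat Y_\tau^\perp}{t}\Big)\dd\tau+\dd\bar W_\tau ,
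\end{equation}
starting from the equilibrium law of its Langevin phase,
\[
\hat p_{t^*}^{\,b}(x)=p_{t^*}(x^\perp\mid B=b)\,p_{t^*}(x^\parallel\mid x^\perp).
\]
As in that paper, the theorems assume exact scores and this exact initial law.

Let $\PP^{*,b}$ and $\tilde\PP^{\,b}$ be the path laws of \eqref{eq:ideal} and \eqref{eq:surrogate} when both start from $p_{t^*}^{*,b}$. Let $\mu^{*,b}=\Law(X_{t_0}^\parallel\mid B=b)$, and let $\hat\mu^{\,b}$ be the law of $\hat Y_{T-t_0}^\parallel$ when \eqref{eq:surrogate} starts from $\hat p_{t^*}^{\,b}$. The pathwise, initialization, and terminal errors are
\[
\Dp=\E\,\KL(\PP^{*,B}\|\tilde\PP^{B}),\qquad
\Di=\E\,\KL(p_{t^*}^{*,B}\|\hat p_{t^*}^{B}),\qquad
\Dt=\E\,\KL(\mu^{*,B}\|\hat\mu^{B}).
\]
By the chain rule, $\Di+\Dp$ is the total error on path space. Data processing gives $\Dt\le\Di+\Dp$.

The main theorem of \citet{abc2026} states that
\begin{equation}\label{eq:old1}
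\Dp\le I(Z^\parallel;Z^\perp\mid X_{t^*}).
\end{equation}
Their other results concern $Z=S+\varepsilon N$, with $S$ discrete and $N$ standard Gaussian. They assume that the laws of $X_{t^*}^\parallel$ given $S^\perp=\theta$ and given $S^\perp=\theta'$ have KL divergence at most $L_{t^*}|\theta-\theta'|^2$. With $\sigma_*^2=t^*+\varepsilon^2$, they prove
\begin{align}
\Dt&\le 4L_{t^*}\sigma_*^2H(S^\perp)+I(S^\parallel;S^\perp\mid X_{t^*}),\label{eq:old2}\\
\Dt&\le\Big[L_{t^*}\Big(\frac{\delta^2}{2}+4\sigma_*^2\Big)+2\Big]
\exp\Big(H_{1/2}(S^\perp)-\frac{\delta^2}{8\sigma_*^2}\Big).\label{eq:old3}
\end{align}
The second bound requires the values of $S^\perp$ to be $\delta$-separated, and $H_\alpha=(1-\alpha)^{-1}\log\sum_jp_j^\alpha$ denotes R\'enyi entropy. Both are proved by bounding $\Di+\Dp$.

Our analysis uses the following measure on pairs of noise levels $(s,u)\in(0,\infty)^2$:
\begin{equation}\label{eq:nu}
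\nu(\dd s,\dd u):=\frac{1}{2s^2u^2}\,
\E\big\|\Cov(Z^\parallel,Z^\perp\mid X_s^\parallel,X_u^\perp)\big\|_F^2\,\dd s\,\dd u .
\end{equation}

\section{Exact Error Decomposition and Sharp KL Bounds}\label{sec:results}

We first evaluate the two errors on path space for a general prior. We then specialize to latent mixtures, where we treat path space, the output, and separated codebooks in turn.

\begin{assumption}\label{ass:moment}
$\E|Z|^2<\infty$.
\end{assumption}

Let $\Dp'$ be the pathwise error of the complementary problem, in which $Z^\parallel$ is observed and $Z^\perp$ is generated.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:moment}, $I(Z^\parallel;Z^\perp\mid X_t)=\nu((0,t]^2)$ for every $t>0$. The errors $\Dp$ and $\Di$ are finite, and
\begin{align}
\Dp&=\nu\{(s,u):t_0<s\le t^*,\ u<s\},\label{eq:pathexact}\\
\Di&=\nu\{(s,u):s>t^*,\ u\le t^*\}=I(X_{t^*}^\parallel;Z^\perp\mid X_{t^*}^\perp).\label{eq:initexact}
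\end{align}
Consequently,
\begin{gather}
\Dp+\Dp'+I(Z^\parallel;Z^\perp\mid X_{t_0})=I(Z^\parallel;Z^\perp\mid X_{t^*}),\label{eq:conservation}\\
\Di+\Dp\le I(X_{t_0}^\parallel;Z^\perp\mid X_{t^*}^\perp).\label{eq:total}
\end{gather}
\end{theorem}

\begin{remark}
The bound \eqref{eq:old1} results from dropping two nonnegative terms in \eqref{eq:conservation}. The loss can be infinite. Take $Z=G(\cos\phi,\sin\phi)$ with $G\sim\Nc(0,1)$ and $0<\phi<\pi/2$, and observe the second coordinate. The right side of \eqref{eq:old1} is infinite, whereas
\[
\Dp=\frac{\cos^2\phi}{2}\,\log\frac{1+1/t_0}{1+1/t^*}.
\]
The earlier theorem also gives a lower bound on $\Dp$, namely
\[
I(Z^\parallel;Z^\perp\mid X_{t^*})-I(Z^\parallel;Z^\perp\mid X_{t^*}^\perp)-I(Z^\parallel;Z^\perp\mid X_{t_0}).
\]
This is never positive, because the second information equals the first plus $\Di$.
\end{remark}

To obtain explicit bounds, we now assume that the prior has a Gaussian component.

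\begin{assumption}\label{ass:latent}
$Z=S+\varepsilon N$, where $\varepsilon>0$, $\E|S|^2<\infty$, and $N\sim\Nc(0,I_d)$ is independent of $S$. A bound that involves the entropy of $S$ or $S^\perp$ presumes that this variable is discrete and the entropy finite. Otherwise $S$ is arbitrary.
\end{assumption}

All constants below depend only on
\[
\lambda:=\frac{\varepsilon^2}{\sigma_*^2}=\frac{\varepsilon^2}{t^*+\varepsilon^2}\in(0,1).
\]

\begin{theorem}\label{thm:path}
Under Assumption~\ref{ass:latent},
\begin{align}
\Dp&\le\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\,H(S),\label{eq:path1}\\
\Di+\Dp&\le(1-\lambda)\,I(S^\perp;B)\le(1-\lambda)\,H(S^\perp).\label{eq:path2}
\end{align}
For every $t^*$ and $\varepsilon$, the coefficient of $H(S^\perp)$ in \eqref{eq:path2} cannot be decreased. The same holds for \eqref{eq:path1} whenever $t_0\le\varepsilon(\sigma_*-\varepsilon)$. Both statements hold already for two-component mixtures in $\R^2$.
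\end{theorem}

\begin{remark}
As $\lambda\to0$, the examples for \eqref{eq:path1} have $\Dp=(1-o(1))H(S)$, while $I(Z^\parallel;Z^\perp\mid X_{t^*})\le H(S)$. Thus \eqref{eq:old1} is asymptotically an equality for them. By \eqref{eq:conservation}, the error of the complementary problem is a vanishing fraction of the same mutual information. The mutual information alone therefore does not determine even the order of the error.
\end{remark}

By Theorem~\ref{thm:path}, an argument that passes through $\Di+\Dp$ cannot give an entropy coefficient below $1-\lambda$. The next theorem shows that the output is more accurate than this. Define the continuous function
\begin{equation}\label{eq:psi}
\psi(\lambda):=
\begin{cases}
(1-\lambda)^2,&0<\lambda\le\dfrac{3-\sqrt5}{2},\\[8pt]
(2-\lambda)\,\dfrac{1-\sqrt\lambda}{1+\sqrt\lambda},&\dfrac{3-\sqrt5}{2}\le\lambda<1 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:terminal}
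Under Assumption~\ref{ass:latent},
\begin{equation}\label{eq:term1}
\Dt\le\frac{1-\lambda}{1+\lambda}\,I(S^\perp;B)=\frac{t^*}{t^*+2\varepsilon^2}\,I(S^\perp;B).
\end{equation}
Moreover, with $h:=H(S^\perp\mid X_{t^*})$,
\begin{equation}\label{eq:term2}
\Dt\le\psi(\lambda)\,I(S^\perp;B)+h\log\frac{eH(S^\perp)}{h},
\end{equation}
where the last term is zero if $h=0$.

Conversely, fix any $t_0$, $t^*$, $\varepsilon$, and $H>0$. There is a sequence of finite mixtures, of growing dimension, with $H(S)\le H$, $h\to0$, and $\liminf\Dt\ge\psi(\lambda)H$.
\end{theorem}

\begin{remark}
We have $I(S^\perp;B)\le H(S^\perp)$. Taking suprema over all dimensions, constraints, and mixtures, Theorem~\ref{thm:terminal} gives
\begin{gather*}
\psi(\lambda)H\le\sup_{H(S^\perp)\le H}\Dt\le\frac{1-\lambda}{1+\lambda}H\le2\psi(\lambda)H,\\
\lim_{h_0\downarrow0}\ \sup_{H(S^\perp)\le H,\ h\le h_0}\Dt=\psi(\lambda)H .
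\end{gather*}
The ratio $(1-\lambda)/((1+\lambda)\psi(\lambda))$ equals $1/(1-\lambda^2)$ on the first branch of \eqref{eq:psi} and is at most $2/(2-\lambda)$ on the second. In particular, \eqref{eq:term1} is asymptotically exact for $t^*\gg\varepsilon^2$. For $t^*\ll\varepsilon^2$ we have $\psi(\lambda)\sim t^*/(4\varepsilon^2)$, one quarter of the optimal constant on path space. We do not know whether the last term of \eqref{eq:term2} can be dropped.
\end{remark}

\begin{remark}
At fixed entropy, the right side of \eqref{eq:old2} is unbounded. The bound \eqref{eq:term1} is uniform and vanishes linearly as $t^*\to0$. It also covers latent variables that are not discrete. For a particular prior with small $L_{t^*}$, \eqref{eq:old2} can be the smaller of the two. In that case Theorem~\ref{thm:exact} still evaluates the quantity that \eqref{eq:old2} estimates.
\end{remark}

We finish with separated codebooks.

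\begin{assumption}\label{ass:sep}
$S^\perp$ is discrete, and any two of its values are at distance at least $\delta>0$.
\end{assumption}

\begin{theorem}\label{thm:sep}
Under Assumptions~\ref{ass:latent} and~\ref{ass:sep}, for every $\alpha\in[1/2,1)$,
\begin{equation}\label{eq:sep}
\Dt\le\Di+\Dp\le\frac{1}{1-\alpha}
\exp\Big\{(1-\alpha)\Big(\frac{H_\alpha(S^\perp)}{\alpha}-\frac{\delta^2}{4\sigma_*^2}\Big)\Big\}.
\end{equation}
Fix $t_0,t^*,\varepsilon$ and $\chi>0$. Consider mixtures in which $S^\perp$ is uniform on $k$ points with separation $\delta^2=\chi\sigma_*^2\log k$. As $k\to\infty$, the supremum of $\Dt$ over these mixtures tends to zero if $\chi>4$, and stays bounded away from zero if $\chi<4$.
\end{theorem}

\begin{remark}
At $\alpha=1/2$, \eqref{eq:sep} is \eqref{eq:old3} with the term containing $L_{t^*}$ deleted. The bound \eqref{eq:old3} can tend to zero only if $\chi>8$.
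\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We write both errors as integrals of an MMSE gap over the tangent noise level. A martingale computation expresses the gap as a second integral over the normal noise level. The theorem then follows by comparing regions of integration.

We write $\mmse(F\mid R)=\E|F-\E[F\mid R]|^2$ and use three standard facts throughout.

\begin{itemize}
\item[(F1)] \emph{I--MMSE} \citep{guo2005}. Let $\E|F|^2<\infty$, and let $W$ be a Brownian motion independent of $(F,R)$. Then
\[
I(F;\gamma F+W_\gamma\mid R)=\frac12\int_0^\gamma\mmse(F\mid rF+W_r,R)\,\dd r .
\]
The integrand is nonincreasing, so this is a concave function of $\gamma$.

\item[(F2)] \emph{Girsanov's theorem} \citep[Sections 3.5 and 5.3]{karatzas1991}. Consider two equations with unit diffusion on a bounded interval, with the same square-integrable initial law. Suppose their drifts $f,g$ are locally Lipschitz and of linear growth. Then their laws are equivalent, with log-likelihood ratio
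\[
\int\ip{f-g}{\dd x}-\frac12\int(|f|^2-|g|^2)\,\dd r .
\]
Their KL divergence is $\frac12\E_f\int|f-g|^2\,\dd r$.

\item[(F3)] \emph{F\"ollmer's inequality} \citep{lehec2013}. Let $W$ be a Brownian motion in some filtration, let $\zeta$ be measurable at time zero, and let $u$ be progressively measurable. Then
\[
\KL\Big(\Law\Big(\zeta,W+\int_0^\cdot u_r\,\dd r\Big)\,\Big\|\,\Law(\zeta,W)\Big)\le\frac12\E\int|u_r|^2\,\dd r .
\]
\end{itemize}

Set $U_a=aX_{1/a}^\parallel$ and $V_c=cX_{1/c}^\perp$. By time inversion,
\begin{equation}\label{eq:channels}
U_a=aZ^\parallel+W^1_a,\qquad V_c=cZ^\perp+W^2_c,
\end{equation}
where $W^1$ and $W^2$ are Brownian motions in the two subspaces, and $Z,W^1,W^2$ are independent.

Let $a,c>0$. Given the two paths up to times $a$ and $c$, the posterior of $Z$ is the prior reweighted by $e^{-\varphi(z-x)}$. Here $x=U_a/a+V_c/c$ and $\varphi(y)=(a|y^\parallel|^2+c|y^\perp|^2)/2$. Thus the posterior depends only on $(U_a,V_c)$, and its mean $\bar z$ is smooth in $(a,c,U_a,V_c)$. For fixed $x$, Jensen's inequality gives
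\begin{equation}\label{eq:growth}
\varphi(\bar z-x)\le\log\E_{\mathrm{post}}\,e^{\varphi(Z-x)}
=-\log\E\,e^{-\varphi(Z-x)}\le\E\,\varphi(Z-x).
\end{equation}
Hence posterior means grow at most linearly in $x$, uniformly for $(a,c)$ in compact subsets of $(0,\infty)^2$.

\begin{lemma}\label{lem:martingale}
Let $F$ be $Z^\parallel$ or $Z^\perp$, let $a,c>0$ and $\alpha,\beta\ge0$, and let $\mathcal F_r$ be generated by $U$ up to time $a+\alpha r$ and $V$ up to time $c+\beta r$. Then
\[
\mmse(F\mid\mathcal F_0)-\mmse(F\mid\mathcal F_\infty)
=\int_0^\infty\E\Big[\alpha\|\Cov(F,Z^\parallel\mid\mathcal F_r)\|_F^2
+\beta\|\Cov(F,Z^\perp\mid\mathcal F_r)\|_F^2\Big]\dd r .
\]
\end{lemma}

\begin{proof}
The process $M_r=\E[F\mid\mathcal F_r]$ is an $L^2$-bounded martingale, and the left side equals $\E|M_\infty-M_0|^2$. Moreover, $M_r$ is a smooth function of $(r,U_{a+\alpha r},V_{c+\beta r})$. Differentiating the posterior shows that its Jacobians in the last two arguments are the two covariances in the statement. By It\^o's formula, the right side is the expected quadratic variation of $M$.
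\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\rho(a,c)=\frac12\E\|\Cov(Z^\parallel,Z^\perp\mid U_a,V_c)\|_F^2$. Then $\nu$ is the image of $\rho\,\dd a\,\dd c$ under $(a,c)\mapsto(1/a,1/c)$. The whole path $V$ determines $B$ and otherwise contains only independent noise. Lemma~\ref{lem:martingale} with $(\alpha,\beta)=(0,1)$ therefore gives
\begin{equation}\label{eq:gap}
\frac12\big[\mmse(Z^\parallel\mid U_a,V_c)-\mmse(Z^\parallel\mid U_a,B)\big]=\int_c^\infty\rho(a,c')\,\dd c' .
\end{equation}
The left side is at most $\E|Z|^2/2$.

\emph{The pathwise error.} By Tweedie's formula, the drifts of \eqref{eq:ideal} and \eqref{eq:surrogate} differ by
\[
t^{-1}\big(\E[Z^\parallel\mid X_t=x,B=b]-\E[Z^\parallel\mid X_t=x]\big).
\]
For almost every $b$, (F2) applies, by \eqref{eq:growth} for the prior and for $\Law(Z\mid B=b)$. Given $B$, the vector $X_t^\perp$ is independent of $(Z^\parallel,X_t^\parallel)$. Averaging over $B$ gives
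\[
\Dp=\frac12\int_{t_0}^{t^*}\big[\mmse(Z^\parallel\mid X_t)-\mmse(Z^\parallel\mid X_t^\parallel,B)\big]\frac{\dd t}{t^2}
=\int_{1/t^*}^{1/t_0}\!\int_a^\infty\rho(a,c)\,\dd c\,\dd a .
\]
This is finite and proves \eqref{eq:pathexact}.

\emph{The initialization error.} Given $Z^\parallel$, the variable $U_a$ is independent of $(B,V_c)$. Expanding $I(U_a;Z^\parallel,B\mid V_c)$ in both orders, and then using (F1) and \eqref{eq:gap}, we get
\begin{equation}\label{eq:rectangle}
I(U_a;B\mid V_c)=I(U_a;Z^\parallel\mid V_c)-I(U_a;Z^\parallel\mid B)
=\int_0^a\!\int_c^\infty\rho(a',c')\,\dd c'\,\dd a'<\infty .
\end{equation}
The ratio $p_{t^*}^{*,b}/\hat p_{t^*}^{\,b}$ equals $p_{t^*}(x^\parallel\mid x^\perp,B=b)/p_{t^*}(x^\parallel\mid x^\perp)$. Hence $\Di=I(X_{t^*}^\parallel;B\mid X_{t^*}^\perp)$, and \eqref{eq:rectangle} gives \eqref{eq:initexact}.

\emph{The mutual information.} As $a\to\infty$, $I(U_a;B\mid V_c)$ tends to $I(Z^\parallel;B\mid V_c)$. One inequality is data processing. The other is lower semicontinuity, applied conditionally on $V_c$, since $U_a/a\to Z^\parallel$. The chain rule also gives
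\[
I(Z^\parallel;B\mid V_c)=I(U_a;B\mid V_c)+I(Z^\parallel;B\mid U_a,V_c).
\]
Subtracting \eqref{eq:rectangle} yields $I(Z^\parallel;B\mid U_a,V_c)=\int_a^\infty\int_c^\infty\rho$. At $a=c=1/t$ this is $\nu((0,t]^2)$.

\emph{The consequences.} By symmetry, $\Dp'=\nu\{t_0<u\le t^*,\ s<u\}$. This region, the region in \eqref{eq:pathexact}, and $(0,t_0]^2$ partition $(0,t^*]^2$ up to a null set. This proves \eqref{eq:conservation}. The regions in \eqref{eq:pathexact} and \eqref{eq:initexact} are disjoint subsets of $\{s>t_0,\ u\le t^*\}$, so \eqref{eq:rectangle} gives \eqref{eq:total}.
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

In latent coordinates, the pathwise error is at most the mass of a wedge with apex at the origin. Positivity of the posterior covariance gives a logistic differential inequality for this mass as a function of the slope. A two-point prior with a rare atom attains the resulting bounds.

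In this appendix and the next we rescale so that $\varepsilon=1$. We apply the notation \eqref{eq:channels}, and the function $\rho$, to $S$ in place of $Z$:
\[
U_a=aS^\parallel+W_a^1,\qquad V_c=cS^\perp+W_c^2 .
\]
Since $N+W_t$ is a Brownian motion read at time $1+t$, we may take
\[
X_t=\frac{U_c+V_c}{c}\quad\text{for }c=\frac1{1+t},\qquad B=V_1 .
\]
The sampler runs from $c=\lambda$ to $c_0:=1/(1+t_0)$. We write $\Theta=S^\perp$ and $\Ic(c)=I(\Theta;V_c)$.

\begin{lemma}\label{lem:wedge}
For every $\Delta>0$,
\[
\int_0^\infty\!\int_a^{e^\Delta a}\rho(a,c)\,\dd c\,\dd a\le H(S)\tanh(\Delta/4).
\]
\end{lemma}

\begin{proof}
We may assume $H:=H(S)>0$. For $k>0$ define
\[
G(k)=\frac12\int_0^\infty\mmse(S^\parallel\mid U_a,V_{ka})\,\dd a,\qquad
\tilde G(k)=\frac k2\int_0^\infty\mmse(S^\perp\mid U_a,V_{ka})\,\dd a .
\]
The process $U_a+V_{ka}/\sqrt k$ is a Gaussian channel with input $S^\parallel+\sqrt k\,S^\perp$. By (F1), $G+\tilde G\le H$.

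Let $C_{11},C_{12},C_{22}$ be the tangent, mixed, and normal blocks of $\Cov(S\mid U_a,V_{ka})$. Set
\[
x(k)=\int_0^\infty ka\,\rho(a,ka)\,\dd a=\frac12\int_0^\infty ka\,\E\|C_{12}\|_F^2\,\dd a .
\]
Lemma~\ref{lem:martingale} with $(\alpha,\beta)=(1,k)$ and Tonelli's theorem give
\[
G-x=\frac12\int_0^\infty a\,\E\|C_{11}\|_F^2\,\dd a,\qquad
\tilde G-x=\frac12\int_0^\infty k^2a\,\E\|C_{22}\|_F^2\,\dd a .
\]
Since the covariance is positive semidefinite, $C_{12}=C_{11}^{1/2}\Gamma C_{22}^{1/2}$ for a contraction $\Gamma$. Hence
\[
\|C_{12}\|_F^2=\tr(C_{11}\Gamma C_{22}\Gamma^\top)\le\|C_{11}\|_F\|C_{22}\|_F .
\]
By Cauchy--Schwarz, $x^2\le(G-x)(\tilde G-x)$, that is, $x(G+\tilde G)\le G\tilde G$. Together with $x\le G$ and $\tilde G\le H-G$, this gives $x\le G(H-G)/H$.

By \eqref{eq:gap}, for $k_1<k_2$,
\[
G(k_1)-G(k_2)=\int_0^\infty\!\int_{k_1a}^{k_2a}\rho(a,c)\,\dd c\,\dd a=\int_{k_1}^{k_2}x(k)\,\frac{\dd k}{k}.
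\]
Thus $g(r)=G(e^r)/H\in[0,1]$ is absolutely continuous, with $|g'|\le g(1-g)$. If $g$ takes the value $0$ or $1$, it is constant by Gr\"onwall's lemma. Otherwise $\log(g/(1-g))$ is $1$-Lipschitz. The largest increment of the logistic function over an interval of length $\Delta$ is $\tanh(\Delta/4)$. Hence $g(0)-g(\Delta)\le\tanh(\Delta/4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Tweedie's formula for $S$ gives $P_\parallel s_t(X_t)=(\E[S^\parallel\mid X_t]-X_t^\parallel)/(1+t)$. The same formula holds given $B$, because the tangent noise is independent of $(S,B)$. As in Appendix~\ref{app:exact},
\begin{equation}\label{eq:latentpath}
\Dp=\frac12\int_\lambda^{c_0}\big[\mmse(S^\parallel\mid U_a,V_a)-\mmse(S^\parallel\mid U_a,V_1)\big]\dd a
=\int_\lambda^{c_0}\!\int_a^1\rho\,\dd c\,\dd a .
\end{equation}
This region lies in $\{a\le c\le a/\lambda\}$. Lemma~\ref{lem:wedge} with $\Delta=\log(1/\lambda)$ proves \eqref{eq:path1}.

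The paths $U$ and $V$ are independent given $\Theta$. Hence \eqref{eq:total} and the concavity of $\Ic$ give
\begin{equation}\label{eq:latenttotal}
\Di+\Dp\le I(\Theta;V_1\mid V_\lambda)=\Ic(1)-\Ic(\lambda)\le(1-\lambda)\Ic(1).
\end{equation}
This proves \eqref{eq:path2}.

For sharpness, let $\xi$ be Bernoulli with parameter $p=e^{-n}$, so that $H(\xi)=pn+O(p)$. With $N_1\sim\Nc(0,1)$ independent of $\xi$, put
\[
j_n(\gamma)=I\big(\xi;\sqrt{2n\gamma}\,\xi+N_1\big)/H(\xi).
\]
Write the mutual information as the average divergence of the conditional output laws from their mixture. The divergence for $\xi=0$ is at most $-\log(1-p)=O(p)$. The divergence for $\xi=1$ is
\[
-\E\log\big(p+(1-p)e^{-n\gamma-\sqrt{2n\gamma}N_1}\big)=n\min\{\gamma,1\}+O(\sqrt n).
\]
So $j_n(\gamma)\to\min\{\gamma,1\}$. By concavity, $0\le j_n'(\gamma)\le1/\gamma$, and $j_n'(\gamma)\to\mathbf 1\{\gamma<1\}$ for $\gamma\ne1$.

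Take $S=\sqrt{2n}\,\xi\,(\sqrt\alpha,\sqrt\beta)$, with the second coordinate observed. By (F1),
\[
\tfrac12\mmse(S^\parallel\mid U_a,V_c)=H(\xi)\,\alpha\,j_n'(\alpha a+\beta c).
\]
Choose $\beta=1/(1+\sqrt\lambda)$ and $\alpha=\beta/\sqrt\lambda$, so that $\alpha\lambda+\beta=1$ and $\alpha+\beta=1/\sqrt\lambda$. The condition on $t_0$ says that $c_0\ge\sqrt\lambda$. Dominated convergence in \eqref{eq:latentpath} gives
\[
\frac{\Dp}{H(S)}\to\alpha(\sqrt\lambda-\lambda)=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}.
\]
For \eqref{eq:path2}, choose instead $\alpha=1/\lambda$ and $\beta=1$. We have $\Di=I(U_\lambda;V_1)-I(U_\lambda;V_\lambda)$ and
\[
I(U_a;V_c)=H(\xi)\big[j_n(\alpha a)+j_n(\beta c)-j_n(\alpha a+\beta c)\big].
\]
Hence $\Di/H(S^\perp)\to1-\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:terminal}}\label{app:terminal}

We keep the notation of Appendix~\ref{app:path}. For the upper bounds, we shift the normal path toward the true code at time $\lambda$ and remove the shift linearly by time $1$. This leaves the output and the observation unchanged. Lemma~\ref{lem:feedback} computes the cost and the benefit of the shift, and Lemma~\ref{lem:master} turns them into a bound on $\Dt$. For the converse, Lemma~\ref{lem:labels} reduces the sampler to a single posterior draw, and Lemma~\ref{lem:three} evaluates that draw for a three-point prior.

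Define
\[
\Zc_c(v)=\E\,e^{\ip{\Theta}{v}-c|\Theta|^2/2},\qquad
\imath_c(\theta,v)=\ip{\theta}{v}-\frac c2|\theta|^2-\log\Zc_c(v),
\]
so that $\E\,\imath_c(\Theta,V_c)=\Ic(c)$. The function $\log\Zc_c(v)$ lies between an affine function of $v$ and $|v|^2/(2c)$. It is therefore integrable at every square-integrable argument.

Fix $z\in[0,\lambda^{-1/2}-1]$. For $c\le\lambda$, let $O_c=V_c+zc\,\Theta$ and $M_c=\E[\Theta\mid O_r,\ r\le c]$. Set
\[
K=\frac12\int_0^\lambda\E|\Theta-M_c|^2\,\dd c,\qquad
w=\frac{z}{1-\lambda}\int_0^\lambda(\Theta-M_c)\,\dd c,
\]
and define the shifted path
\[
\tilde V_c=V_c+(1-c)w,\qquad \lambda\le c\le1 .
\]
Let $P$ be the law of $\big((U_c)_{\lambda\le c\le c_0},(V_c)_{\lambda\le c\le1}\big)$. Let $\tilde P$ be the corresponding law with $\tilde V$ in place of $V$.

\begin{lemma}\label{lem:feedback}
The following estimates hold.
\begin{enumerate}
\item[(i)] $\lambda\Ic(1)\le K\le\Ic(1)$.
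\item[(ii)] $\frac12(1-\lambda)\E|w|^2\le\lambda z^2K/(1-\lambda)$.
\item[(iii)] $\KL(\tilde P\|P)\le z^2K/(1-\lambda)$.
\item[(iv)] $\E\,\imath_\lambda(\Theta,\tilde V_\lambda)\ge(1+2z)K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $O_c=(1+z)c\,\Theta+W_c^2$, so (F1) gives $K=\Ic((1+z)^2\lambda)/(1+z)^2$. Now use that $(1+z)^2\lambda\le1$ and that $\Ic$ is concave and nondecreasing with $\Ic(0)=0$.

(ii) This is the Cauchy--Schwarz inequality.

(iii) On $[\lambda,1]$ we may represent the normal noise as
\[
W_c^2=W_\lambda^2+\frac{c-\lambda}{1-\lambda}\sqrt{\frac{1-\lambda}{\lambda}}\,W^\circ_\lambda+\mathfrak b_c .
\]
Here $W^\circ$ is a Brownian motion on $[0,\lambda]$ and $\mathfrak b$ is a Brownian bridge on $[\lambda,1]$. They are independent of each other and of $(S,W^1,W^2|_{[0,\lambda]})$. Then $(U,V)$ is a measurable function of $\zeta=(S,W^1,\mathfrak b)$ and of the Brownian motion $(W^2,W^\circ)$ on $[0,\lambda]$. Add to this Brownian motion the adapted drift
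\[
u_c=\Big(z(\Theta-M_c),\ -\sqrt{\tfrac{\lambda}{1-\lambda}}\;z(\Theta-M_c)\Big).
\]
This leaves $U$ unchanged. For $c\ge\lambda$ it moves $V_c$ by $(1-\lambda)w-(c-\lambda)w=(1-c)w$. By (F3) and data processing,
\[
\KL(\tilde P\|P)\le\frac12\,\E\int_0^\lambda|u_c|^2\,\dd c=\frac{z^2K}{1-\lambda}.
\]

(iv) The innovation $\beta_c=O_c-(1+z)\int_0^cM_r\,\dd r$ is a Brownian motion in the filtration of $O$, and
\[
\tilde V_\lambda=O_\lambda-z\int_0^\lambda M_c\,\dd c=\beta_\lambda+\int_0^\lambda M_c\,\dd c .
\]
Since $\E\,\Zc_\lambda(\beta_\lambda)=1$, the Gibbs variational inequality and (F3) give
\[
\E\log\Zc_\lambda(\tilde V_\lambda)\le\KL\big(\Law(\tilde V_\lambda)\,\|\,\Law(\beta_\lambda)\big)
\le\frac12\int_0^\lambda\E|M_c|^2\,\dd c=\frac\lambda2\E|\Theta|^2-K .
\]
Also $\E\ip{\Theta}{\Theta-M_c}=\E|\Theta-M_c|^2$, so $\E\ip{\Theta}{\tilde V_\lambda}=\lambda\E|\Theta|^2+2zK$. Substituting both into the definition of $\imath_\lambda$ proves the claim.
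\end{proof}

Let $\bar S_c(u,v)=\E[S\mid U_{c\wedge c_0}=u,\ V_c=v]$, and put $e_c=\Theta-\bar S_c^\perp(U_{c\wedge c_0},\tilde V_c)$.

\begin{lemma}\label{lem:master}
With $R=\int_\lambda^1\E\big[\ip{e_c}{w}-\frac12|e_c|^2\big]\dd c$,
\begin{equation}\label{eq:master}
\Dt\le\Ic(1)-\Big(1+2z-\frac{z^2}{1-\lambda}\Big)K+R .
\end{equation}
\end{lemma}

\begin{proof}
Draw $B$ from its true law, run the sampler, and write $c\hat Y_{T-t}=U_c+V_c$. The normal component is autonomous and has the correct conditional law, so we can continue it to $V_1=B$. Let $Q$ be the resulting law of $(U,V)$.

The pair $(U_\lambda,V_\lambda)$ has the same law under $P$ and $Q$, because averaging $\hat p_{t^*}^{\,b}$ over $B$ gives $p_{t^*}$. Under $P$, the innovations theorem shows that $U$ and $V$ have unit diffusion and drifts $\bar S_c^\parallel$ and $\bar S_c^\perp$. Under $Q$, Tweedie's formula and $\dd c=c^2\dd\tau$ turn the tangent part of \eqref{eq:surrogate} into the same equation for $U$. The path $V$ keeps its marginal law under $Q$. Given $V_\lambda$, it is independent of $U_\lambda$ and of the tangent noise. Its drift under $Q$ is therefore $\E[\Theta\mid V_c]=\nabla\log\Zc_c(V_c)$.

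By \eqref{eq:growth}, we may apply (F2) on $[\lambda,c_0]$ and then on $[c_0,1]$. Since $(\partial_c+\frac12\Delta_v)\Zc_c=0$, It\^o's formula gives
\[
\dd\log\Zc_c(V_c)=\ip{\nabla\log\Zc_c}{\dd V_c}-\tfrac12|\nabla\log\Zc_c|^2\,\dd c .
\]
Hence
\[
\log\frac{\dd P}{\dd Q}=\int_\lambda^1\ip{\bar S_c^\perp}{\dd V_c}-\frac12\int_\lambda^1|\bar S_c^\perp|^2\,\dd c
-\log\frac{\Zc_1(V_1)}{\Zc_\lambda(V_\lambda)} .
\]
By Lemma~\ref{lem:feedback}(iii), $\tilde P\ll P$. The stochastic integral is a limit in probability of Riemann sums, so the formula remains valid at $(U,\tilde V)$. Substituting $\bar S_c^\perp=\Theta-e_c$ and $\tilde V_1=V_1$ gives
\[
\log\frac{\dd P}{\dd Q}(U,\tilde V)=\imath_1(\Theta,V_1)-\imath_\lambda(\Theta,\tilde V_\lambda)
-\int_\lambda^1\ip{e_c}{\dd\tilde V_c-\Theta\,\dd c}-\frac12\int_\lambda^1|e_c|^2\,\dd c .
\]
Here $\dd\tilde V_c-\Theta\,\dd c=\dd W_c^2-w\,\dd c$. The process $e_c$ is adapted to $\sigma(S,W^1,W^2|_{[0,c]})$ and is bounded in $L^2$ by \eqref{eq:growth}. Its integral against $W^2$ thus has mean zero, and
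\[
\KL(\tilde P\|Q)=\KL(\tilde P\|P)+\Ic(1)-\E\,\imath_\lambda(\Theta,\tilde V_\lambda)+R .
\]

Finally, $\Dt$ is the divergence between the laws of $(U_{c_0},V_1)$ under $P$ and under $Q$. This pair has the same law under $\tilde P$ as under $P$. Data processing gives $\Dt\le\KL(\tilde P\|Q)$, and Lemma~\ref{lem:feedback}(iii) and (iv) complete the proof.
\end{proof}

From now on let
\[
\kappa=\lambda^{-1/2}-1,\qquad z_*=\min\{1-\lambda,\kappa\}.
\]
The inequality $1-\lambda\le\kappa$ is equivalent to $\lambda+\sqrt\lambda\le1$, that is, to $\lambda\le(3-\sqrt5)/2$. Substituting in each case shows that
\begin{equation}\label{eq:psiz}
\psi(\lambda)=1-\lambda(1+2z_*)+\frac{\lambda z_*^2}{1-\lambda}.
\end{equation}

For the converse, let $\Theta$ have finite support, and define
\[
\pi_c(\theta\mid v)=\PP(\Theta=\theta\mid V_c=v),\quad
q(\theta\mid b)=\E[\pi_\lambda(\theta\mid V_\lambda)\mid B=b],\quad
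\Lc(\Theta)=\E\log\frac{\pi_1(\Theta\mid B)}{q(\Theta\mid B)} .
\]

\begin{lemma}\label{lem:labels}
Let $\Theta$ have support $\{\theta_1,\dots,\theta_k\}$. Take a one-dimensional tangent space, and set $S^\parallel=\Lambda j$ when $\Theta=\theta_j$. As $\Lambda\to\infty$, we have $h\to0$ and $\liminf\Dt\ge\Lc(\Theta)$.
\end{lemma}

\begin{proof}
Call the index nearest to $x^\parallel/\Lambda$ the label of $x$. For the ideal process, the initial and final labels both equal the index of $\Theta$ with probability tending to one. Fano's inequality gives $h\to0$. Since $Z^\parallel$ and $Z^\perp$ are independent given $(\Theta,X_{t^*})$, \eqref{eq:conservation} gives
\[
\Dp\le I(Z^\parallel;Z^\perp\mid X_{t^*})\le h\to0 .
\]
By Pinsker's inequality, the initial and final labels also agree with probability tending to one under $\tilde\PP^{B}$.

The tangent parts of $\hat p_{t^*}^{\,b}$ and $p_{t^*}^{*,b}$ are mixtures of the same Gaussians, with weights $\pi_\lambda$ and $\pi_1$. Therefore
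\[
\hat p_{t^*}^{\,b}/p_{t^*}^{*,b}\le\max_j\,\pi_1(\theta_j\mid b)^{-1},
\]
which is finite and does not depend on $\Lambda$. So the two labels agree with probability tending to one for the sampler as well.

It follows that the joint law of $B$ and the final label converges in total variation. The limit is $\PP(B\in\dd b)\,q(\theta_j\mid b)$ for the sampler and $\PP(B\in\dd b)\,\pi_1(\theta_j\mid b)$ for the ideal process. Data processing and lower semicontinuity of KL finish the proof.
\end{proof}

The next prior has a common atom, a rare atom, and a still rarer third atom. The third atom adds negligible entropy, but it attracts the noisy observations that overshoot the rare atom.

\begin{lemma}\label{lem:three}
Let $n\ge2$, $p=e^{-n}$, and $\omega=\sqrt{2n}$. Let $\Theta_n$ take the values $0$, $\omega$, and $(1+\kappa)\omega$ with probabilities $1-p-p/n$, $p$, and $p/n$. Then $H(\Theta_n)\to0$ and
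\[
\liminf_{n\to\infty}\Lc(\Theta_n)/H(\Theta_n)\ge\psi(\lambda).
\]
\end{lemma}

\begin{proof}
A direct computation gives $H(\Theta_n)=pn+O(p)$. For each $\theta$, the measures $\pi_1(\theta\mid b)\PP(B\in\dd b)$ and $q(\theta\mid b)\PP(B\in\dd b)$ both have mass $\PP(\Theta_n=\theta)$. Each atom therefore contributes a nonnegative amount to $\Lc$, and
\begin{equation}\label{eq:oneatom}
\Lc(\Theta_n)\ge p\,\E\Big[\log\frac{\pi_1(\omega\mid B)}{q(\omega\mid B)}\,\Big|\,\Theta_n=\omega\Big].
\end{equation}
On this event, $B=\omega+N_1$ and $V_\lambda/\lambda=B+\sqrt{t^*}N_2$. Here $N_1,N_2$ are independent standard Gaussians and $t^*=(1-\lambda)/\lambda$. Bayes' formula gives
\[
1/\pi_1(\omega\mid B)\le1+e^{-\omega N_1}+e^{\kappa\omega N_1}.
\]
So the conditional mean of $\log\pi_1(\omega\mid B)$ is $O(\sqrt n)$.

Write $V_\lambda/\lambda=\omega(1+y)$. Comparing the posterior weight of $\omega$ with that of each other atom gives
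\[
\pi_\lambda(\omega\mid V_\lambda)\le n\,e^{-n\max\{g_1(y),g_2(y)\}},\qquad
g_1(y)=1-\lambda(1+2y),\quad g_2(y)=\lambda\kappa(2y-\kappa).
\]
We claim that, for all $y$,
\[
\max\{g_1(y),g_2(y)\}\ge g_1(z_*)-\frac{2z_*}{t^*}(y-z_*).
\]
If $z_*=1-\lambda$, the right side is $g_1(y)$. If $z_*=\kappa$, then $g_1(\kappa)=g_2(\kappa)=\lambda\kappa^2$. The right side is then a line through the crossing point of $g_1$ and $g_2$, with slope in $[-2\lambda,0]$. It is thus a convex combination of $g_1$ and $g_2$, which proves the claim.

Now $2ny=\omega(N_1+\sqrt{t^*}N_2)$. Averaging over $N_2$ and using \eqref{eq:psiz},
\[
q(\omega\mid B)\le n\exp\Big(-ng_1(z_*)-\frac{nz_*^2}{t^*}+\frac{z_*\omega N_1}{t^*}\Big)
=n\exp\Big(-n\psi(\lambda)+\frac{z_*\omega N_1}{t^*}\Big).
\]
Inserting both estimates into \eqref{eq:oneatom} gives $\Lc(\Theta_n)\ge p\,\big(n\psi(\lambda)-O(\sqrt n)\big)$.
\end{proof}

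\begin{proof}[Proof of Theorem~\ref{thm:terminal}]
\emph{The bound \eqref{eq:term1}.} Since $\ip ew-\frac12|e|^2\le\frac12|w|^2$, Lemma~\ref{lem:feedback}(ii) gives $R\le\lambda z^2K/(1-\lambda)$. Take $z=(1-\lambda)/(1+\lambda)$. This is admissible, because $(1+z)^2\lambda=4\lambda/(1+\lambda)^2\le1$. By \eqref{eq:master} and Lemma~\ref{lem:feedback}(i),
\[
\Dt\le\Ic(1)-\Big(1+2z-\frac{1+\lambda}{1-\lambda}z^2\Big)K=\Ic(1)-\frac{2K}{1+\lambda}\le\frac{1-\lambda}{1+\lambda}\,\Ic(1).
\]

\emph{The bound \eqref{eq:term2}.} Take $z=z_*$. Then $1+2z-z^2/(1-\lambda)>0$, so \eqref{eq:master}, Lemma~\ref{lem:feedback}(i), and \eqref{eq:psiz} give
\[
\Dt\le\psi(\lambda)\Ic(1)+R .
\]
To estimate $R$, fix $c\in[\lambda,1)$ and let
\[
f(v)=-\log\PP(\Theta=\theta\mid U_{c\wedge c_0},V_c=v)\big|_{\theta=\Theta}.
\]
This random function is nonnegative. It is convex, being the logarithm of a sum of exponentials of affine functions. Its gradient at $\tilde V_c$ is $-e_c$. Hence
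\[
f(V_c)\ge f(\tilde V_c)+(1-c)\ip{e_c}{w}\ge(1-c)\ip{e_c}{w}.
\]
Moreover, $\E f(V_c)=H(\Theta\mid U_{c\wedge c_0},V_c)\le H(\Theta\mid U_\lambda,V_\lambda)=h$. The integrand of $R$ is therefore at most $\min\{\frac12\E|w|^2,\ h/(1-c)\}$. Since $z_*\le1-\lambda$, Lemma~\ref{lem:feedback}(i) and (ii) give $\frac12(1-\lambda)\E|w|^2\le H(\Theta)$. With $x=(1-c)/(1-\lambda)$,
\[
R\le\int_0^1\min\Big\{H(\Theta),\frac hx\Big\}\dd x=h\log\frac{eH(\Theta)}{h}.
\]

\emph{The converse.} Both entropy and $\Lc$ are additive over independent coordinates. Let $\Theta$ consist of $\lfloor H/H(\Theta_n)\rfloor$ independent copies of $\Theta_n$. By Lemma~\ref{lem:three}, $H(\Theta)\le H$ and $\liminf\Lc(\Theta)\ge\psi(\lambda)H$. Apply Lemma~\ref{lem:labels}, with $\Lambda$ so large that $h\le1/n$ and $\Dt\ge\Lc(\Theta)-1/n$. The tangent code is a function of $\Theta$, so $H(S)=H(\Theta)\le H$.
\end{proof}

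\section{Proof of Theorem~\ref{thm:sep}}

By \eqref{eq:latenttotal}, the total error is at most $H(\Theta\mid X_{t^*}^\perp)$, where $\Theta=S^\perp$. We show that an orthogonal codebook maximizes this entropy among $\delta$-separated codebooks, and we estimate it there by Gallager's method.

The comparison uses the entropic Kneser--Poulsen theorem \citep{aishwarya2025} in the following form. Let $\Theta$ be a finitely supported random vector in $\R^n$, let $\Phi:\R^n\to\R^n$ be $1$-Lipschitz, and let $G$ be an independent standard Gaussian vector. Then, for every $\sigma>0$, the differential entropy of $\Phi(\Theta)+\sigma G$ is at most that of $\Theta+\sigma G$.

\begin{lemma}\label{lem:gallager}
Let $\Theta$ take $\delta$-separated values $\theta_j$ with probabilities $p_j$. For $\alpha\in[1/2,1)$ and $\sigma>0$,
\[
H(\Theta\mid\Theta+\sigma G)\le\frac1{1-\alpha}\Big(\sum_jp_j^\alpha\Big)^{1/\alpha}e^{-(1-\alpha)\delta^2/(4\sigma^2)} .
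\]
\end{lemma}

\begin{proof}
Suppose first that the support is finite. After adding zero coordinates, map each $\theta_j$ to $\delta/\sqrt2$ times the $j$th basis vector. This map is injective and $1$-Lipschitz, and it extends to the whole space by Kirszbraun's theorem. By the comparison theorem, it can only increase the conditional entropy. We may therefore assume that the codebook is orthogonal.

With $\omega=\delta/(\sqrt2\sigma)$, the conditional entropy is
\[
\sum_jp_j\,\E\log\Big(1+\sum_{i\ne j}x_{ij}\Big),\qquad x_{ij}=\frac{p_i}{p_j}\,e^{\omega(G_i-G_j)-\omega^2}.
\]
Let $r=(1-\alpha)/\alpha\in(0,1]$. Subadditivity of $x^\alpha$ and $x^r$ gives
\[
\log\Big(1+\sum_{i\ne j}x_{ij}\Big)\le\frac1\alpha\log\Big(1+\sum_{i\ne j}x_{ij}^\alpha\Big)
\le\frac1{1-\alpha}\Big(\sum_{i\ne j}x_{ij}^\alpha\Big)^r .
\]
Apply Jensen's inequality in $(G_i)_{i\ne j}$, and then integrate over $G_j$. This yields
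\[
\E\Big(\sum_{i\ne j}x_{ij}^\alpha\Big)^r\le p_j^{\alpha-1}\Big(\sum_ip_i^\alpha\Big)^r
\exp\Big\{\omega^2\Big(\frac{\alpha(1-\alpha)}2+\frac{(1-\alpha)^2}2-(1-\alpha)\Big)\Big\}.
\]
The exponent equals $-(1-\alpha)\omega^2/2$. Summing against $p_j$ proves the finite case.

For countable support we may assume $\sum_jp_j^\alpha<\infty$, so that $H(\Theta)<\infty$. Let $E=\{\Theta\in\{\theta_1,\dots,\theta_k\}\}$ and $X=\Theta+\sigma G$. Then
\[
H(\Theta\mid X)\le H(\mathbf 1_E)+\PP(E)H(\Theta\mid X,E)+\PP(E^c)H(\Theta\mid E^c).
\]
The middle term satisfies the stated bound, because that bound is homogeneous of degree one in $(p_j)$. The other two terms vanish as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Lemma~\ref{lem:gallager} with $\sigma=\sigma_*$ and \eqref{eq:latenttotal} give \eqref{eq:sep}. For $k$ equally likely codes, the right side of \eqref{eq:sep} is
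\[
(1-\alpha)^{-1}k^{(1-\alpha)(1/\alpha-\chi/4)}.
\]
If $\chi>4$, it tends to zero for any fixed $\alpha\in[1/2,1)$ with $\alpha>4/\chi$.

Now let $\chi<4$. Increasing $\chi$ shrinks the class of mixtures, so we may assume $4\lambda<\chi<4$. Take the uniform orthogonal codebook. Since $\delta^2/\varepsilon^2=(\chi/\lambda)\log k$, Lemma~\ref{lem:gallager} with $\sigma=\varepsilon$ gives $H(\Theta\mid B)\to0$. By (F1),
\[
I(\Theta;X_{t^*}^\perp)\le\frac{\E|\Theta|^2}{2\sigma_*^2}=\frac\chi4\log k .
\]
The number $\E\,q(\Theta\mid B)$ is the probability that a posterior draw given $X_{t^*}^\perp$ equals $\Theta$. By Fano's inequality it is at most $\chi/4+o(1)$. Jensen's inequality then gives
\[
\Lc(\Theta)\ge-\log\E\,q(\Theta\mid B)-H(\Theta\mid B)\ge\log(4/\chi)-o(1).
\]
By Lemma~\ref{lem:labels}, suitable tangent codes give $\liminf\Dt\ge\log(4/\chi)>0$.
\end{proof}

\end{document}
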